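\documentclass[a4paper,10pt,abstracton]{scrartcl}

\usepackage[margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage{enumerate}
\usepackage[USenglish]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An All-or-Nothing Law for Relevant Scenarios in Robust Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how strong a lower bound the best $k$ out of $m$ scenarios provide for a (two-stage) robust problem with $n$ binary variables. For problems that choose one item from each of several groups, with linear or nonlinear costs, we prove an all-or-nothing law. In the worst case, and up to a polynomial change of the instance size, $n$ scenarios read off a convex relaxation are as good as the best $m-1$ scenarios. For linear costs over matroids and polynomially bounded $m$, the worst-case ratio between optimum and bound is $(1+o(1))\ln m/\ln\ln m$ for every $k$ with $n\le k<m$. The proof uses a low-degree test to build instances whose optimal value collapses when any one scenario is removed. Two-stage problems with monotone recourse obey a different law: up to a factor $O(n)$, a ratio of $\alpha$ takes $m^{1/\lfloor\alpha\rfloor}$ scenarios.
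\end{abstract}

\section{Introduction}

Robust optimization protects a decision against the worst member of a set of scenarios. If the scenarios are past observations, this set is a finite list, which may be much longer than the number of decision variables; see \cite{kouvelis,aissi} for an overview. The usual exact methods, scenario generation and column-and-constraint generation \cite{zeng}, avoid writing down the whole list. They solve a master problem with a few scenarios, which yields a lower bound, and add further scenarios until the bound is good enough. They can only be fast if a small part of the list gives a strong bound.

Goerigk and Kurtz \cite{gk} made the search for such a part an optimization problem. Their \textit{Relevant Scenario Recognition Problem} (RSRP) asks for the $k$ scenarios with the largest master bound. They prove that it is NP-hard and predict good scenarios with a random forest. A greedy rule and a neural network are used for the same purpose in \cite{lin}. In the related area of scenario reduction, merging $m$ linear scenarios into $k$ loses a factor of about $m/k$ at most \cite{chassein}, and instance-dependent guarantees are computed in \cite{khosravi,fairbrother}. These works leave open how good the best $k$ scenarios are. For convex problems in dimension $n$, Helly's theorem shows that $n+1$ scenarios give the exact optimum \cite{calafiore,anderson}. Integer problems can need $2^n$ constraints for an exact certificate \cite{doignon,scarf}, but this does not exclude that $n^2$, $\sqrt m$ or $m/2$ scenarios always come close. Inapproximability results such as \cite{kasperski} do not exclude it either, because the master problem is an integer program that is solved exactly.

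In this work we answer the question in the worst case. One would expect the guarantee to improve steadily as $k$ grows from $n$ to $m$. For a broad family of problems it does not improve until the last scenario is added.

\textit{The results can be summarized as follows.} We consider problems that choose one item from each of several groups, and allow any class of scenario cost functions with two closure properties, including value functions of integer recourse problems. For all $n\le k<m\le n^{O(1)}$ we bound the worst-case quality of the RSRP from both sides by a quantity that involves a single scenario and does not depend on $k$ (Theorem~\ref{thm:main}). The guarantee is attained by $n$ scenarios that can be computed without solving a master problem. For linear costs over matroids the bounds match in the leading constant. The ratio is $(1+o(1))\ln m/\ln\ln m$, and for costs in $[0,1]$ and a bound $t\gg\ln m$ the additive loss is $(1+o(1))\sqrt{2t\ln m}$ (Theorem~\ref{thm:linear}). For a two-stage location problem the ratio is an explicit constant (Theorem~\ref{thm:location}). Finally, we treat two-stage problems in which more can always be bought in the first stage, such as the shortest path and traveling salesperson problems tested in \cite{gk}. Here additional scenarios do help, but the exponent of $m$ changes only at integer ratios (Theorems~\ref{thm:sampling} and~\ref{thm:staircase}).

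The main new step is Theorem~\ref{thm:construction}, which turns a rounding gap of one scenario into an instance where every one of $m\gg n$ scenarios accounts for the entire gap. It borrows two ideas from probabilistically checkable proofs: the plane-versus-plane test of Raz and Safra \cite{razsafra}, and the device of letting inconsistent answers see independent randomness, as in Feige's work on set cover \cite{feige}. We prove the version of the test that we need. The positive results combine known tools, namely Helly's theorem, Lagrangean decomposition \cite{guignard}, randomized rounding \cite{raghavan,cvz} and iterated sampling \cite{clarkson,demaine,fomin}.

\section{Preliminaries}\label{sec:prelim}

\subsection{One- and Two-stage Robust Optimization}

An instance consists of a nonempty set $X\subseteq\{0,1\}^n$ and functions $f_1,\ldots,f_m\colon X\to\R_{\ge0}$, which we call \textit{scenarios}. In a one-stage problem $f_i(x)=(c^i)^\top x$. In a two-stage problem
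\begin{equation}\label{eq:twostage}
f_i(x)=c^\top x+Q_i(x),\qquad Q_i(x)=\min\left\{(d^i)^\top y: y\in Y(x)\right\},
\end{equation}
where $Y(x)\neq\emptyset$ is the set of second-stage decisions that $x$ permits. For $\I\subseteq[m]:=\{1,\ldots,m\}$ the \textit{master problem} has the value
\begin{equation}\tag{MP}
V(\I):=\min_{x\in X}\ \max_{i\in\I}\ f_i(x),
\end{equation}
with $V(\emptyset):=0$. The robust optimum is $\OPT:=V([m])$, and the best bound from $k$ scenarios is
\begin{equation}\tag{RSRP}
\LB_k:=\max_{\I\subseteq[m],\ |\I|\le k}V(\I).
\end{equation}
We study the ratio $\OPT/\LB_k$. No rule for choosing $k$ scenarios, learned or otherwise, can achieve a smaller one. A positive number divided by zero is read as $\infty$. The ratio $0/0$ and the supremum of an empty set of ratios are read as $1$.

\subsection{Multiple-choice Problems}

A \textit{multiple-choice set} is a product $X=G_1\times\cdots\times G_s$ of finite \textit{groups} of \textit{items}. We identify its elements with their incidence vectors, so $n=\sum_l|G_l|$. A \textit{copy} of a function $f$ on $G_1\times\cdots\times G_s$ is a function on a multiple-choice set $G'_1\times\cdots\times G'_{N}$ of the form
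\[
g(x)=f\big(\varphi_1(x_{j_1}),\ldots,\varphi_s(x_{j_s})\big),
\]
where $j_1,\ldots,j_s\in[N]$ are distinct and $\varphi_l\colon G'_{j_l}\to G_l$ are arbitrary maps. A class $\F$ of nonnegative functions on multiple-choice sets is \textit{closed} if it is closed under taking copies and under adding linear functions with nonnegative coefficients.

The first condition reflects that discrete uncertainty has no structure: the role of an item in one scenario does not restrict its role in another. The linear functions with nonnegative coefficients form a closed class. For a two-stage example, let the items be suppliers, each with a scenario-dependent fee and scenario-dependent prices for the edges of a graph. The second stage finds a cheapest path, tree or tour at the best prices among the chosen suppliers.

We write $R_\F(n,m,k)$ for the supremum of $\OPT/\LB_k$ over all multiple-choice instances with at most $n$ items and $m$ scenarios from $\F$. It will be compared with the following quantity. For a distribution $\mu$ on a multiple-choice set, let $\mu^\times$ be the distribution that has the same marginal on each group and treats the groups independently. For $\beta\in(0,1]$ let
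\[
T_\beta(f,\mu):=\max\Big\{T:\Pr_{x\sim\mu^\times}[f(x)\ge T]\ge\beta\Big\},\qquad
\Gamma_\F(s,\beta):=\sup_{f,\mu}\ \frac{T_\beta(f,\mu)}{\max_{x\in\supp\mu}f(x)},
\]
where $f$ ranges over the functions in $\F$ with at most $s$ groups. Thus $\Gamma_\F$ measures how much the cost of one scenario can rise, with probability at least $\beta$, when correlations are ignored. It is a tail analogue of the correlation gap of Agrawal et al.\ \cite{agrawal}.

\section{The Value of Relevant Scenarios}\label{sec:main}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
For all $\varepsilon\in(0,1)$ and $C>1$ there are constants $\delta>0$, $n_0$ and $D$ such that every closed class $\F$ has the following properties.
\begin{enumerate}[(i)]
\item If $n\ge n_0$ and $n\le k<m\le n^C$, then
\[
(1-\varepsilon)\min\left\{\Gamma_\F\big(n^\delta,m^{-1+\varepsilon}\big),\,n^\delta\right\}\ \le\ R_\F(n,m,k)\ \le\ \Gamma_\F\big(n,m^{-1}\big).
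\]
\item If $R_\F(n,m,n)>\alpha\ge1$ for some $n$ and $m$, then $R_\F(M^\varepsilon,M,M-1)\ge(1-\varepsilon)\alpha$ for every integer $M\ge\max\{m^{1+\varepsilon},(2n\alpha)^D\}$.
\end{enumerate}
\end{theorem}

Neither bound in (i) depends on $k$. The two bounds evaluate $\Gamma_\F$ at different arguments, so they need not coincide for every class. Section~\ref{sec:applications} gives cases in which the method is asymptotically exact. Part (ii) compares the two ends of the range directly. Whatever the best $n$ scenarios lose on some instance is also lost on a polynomially larger instance by omitting a single scenario, even though that instance has far more scenarios than variables.

We begin with the upper bound. Convexify each scenario separately by setting
\[
K_i(t):=\conv\{x\in X:f_i(x)\le t\},\qquad t^*:=\min\Big\{t:\bigcap_{i\in[m]}K_i(t)\neq\emptyset\Big\}.
\]
The minimum exists because the scenarios take finitely many values.

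\begin{theorem}\label{thm:selection}
If all vectors in $X\subseteq\{0,1\}^n$ have the same number of ones, there is a set $\I$ of at most $n$ scenarios with $V(\I)\ge t^*$. If $X$ is a multiple-choice set and all scenarios belong to $\F$, then $\OPT/t^*\le\Gamma_\F(n,1/m)$.
\end{theorem}
\begin{proof}
The sets $\conv\{x\in X:f_i(x)<t^*\}$ equal $K_i(t)$ for some $t<t^*$, so they have no common point. They lie in an affine space of dimension $n-1$. By Helly's theorem, at most $n$ of them have no common point. Let $\I$ be their index set. Then every $x\in X$ has $f_i(x)\ge t^*$ for some $i\in\I$.

For the second claim take $z\in\bigcap_iK_i(t^*)$. For each $i$ there is a distribution $\mu_i$ with mean $z$ such that $f_i\le t^*$ on its support. All $\mu_i^\times$ equal the same distribution $\nu$, which draws the item of each group independently according to $z$. By the definition of $T_\beta$ we have $\Pr_\nu[f_i>T_{1/m}(f_i,\mu_i)]<1/m$. Hence some $x\in X$ satisfies $f_i(x)\le T_{1/m}(f_i,\mu_i)$ for all $i$. There are at most $n$ groups, and the claim follows.
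\end{proof}

The set $\I$ can be found from deterministic problems alone. Suppose that the scenarios have integer values of polynomial encoding length, and that an oracle optimizes linear functions over $\{x\in X:f_i(x)\le t\}$. By the equivalence of optimization and separation \cite{gls} we can separate over each $K_i(t)$, and thus test any intersection of these polytopes for emptiness, in oracle-polynomial time. Binary search gives $t^*$. We then delete scenarios one at a time as long as the remaining sets $K_i(t^*-1)$ have no common point. By Helly's theorem at most $n$ scenarios remain.

The converse is the following statement, which is proved in Section~\ref{sec:construction}.

\begin{theorem}\label{thm:construction}
For every $\varepsilon\in(0,1)$ there are $\delta\in(0,\varepsilon)$ and $m_0$ such that the following holds for all integers $m\ge m_0$. Let $f\ge0$ be a function and $\mu$ a distribution on a multiple-choice set with $s\le m^\delta$ groups. Let $t\ge0$ and $T>0$ satisfy
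\[
f\le t\ \text{ on }\supp\mu\qquad\text{and}\qquad\Pr_{\mu^\times}[f\ge T]\ge m^{-1+\varepsilon}.
\]
Then there is a multiple-choice instance with at most $m^\varepsilon$ items and $m$ scenarios such that
\[
\OPT\ge T\qquad\text{and}\qquad\LB_{m-1}\le t+m^{-\delta}T.
\]
Each scenario is the sum of a copy of $f$ and a linear function with coefficients in $[0,m^{-\delta}T]$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in (i) follows from Theorem~\ref{thm:selection} and holds for all $n$, $m$ and $k\ge n$. Let $\delta'$ and $m_0$ be the constants of Theorem~\ref{thm:construction} for $\varepsilon':=\min\{\varepsilon/2,1/C\}$. Suppose that $\Gamma_\F(s,\beta)>\alpha\ge1$, and that $M\ge m_0$ satisfies $s\le M^{\delta'}$ and $\beta\ge M^{-1+\varepsilon'}$. Take a pair $(f,\mu)$ whose ratio exceeds $\alpha$, and apply Theorem~\ref{thm:construction} with $T=T_\beta(f,\mu)$ and $t=T/\alpha$. As $\F$ is closed, we obtain
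\begin{equation}\label{eq:transfer}
R_\F(M^{\varepsilon'},M,M-1)\ \ge\ \frac{\alpha}{1+\alpha M^{-\delta'}}.
\end{equation}

For (i) set $\delta=\delta'/2$. If the minimum on the left is at most one, there is nothing to prove. Otherwise use \eqref{eq:transfer} with $M=m$, $s=n^\delta$ and $\beta=m^{-1+\varepsilon}$, and let $\alpha$ tend to the minimum from below. Then $m^{\varepsilon'}\le n$, and $\alpha m^{-\delta'}\le n^{-\delta}\le\varepsilon$ for large $n$. Since $\LB_k\le\LB_{m-1}$, the bound follows.

In (ii), Theorem~\ref{thm:selection} gives $\Gamma_\F(n,1/m)>\alpha$. Choose $D\ge1/\delta'$ with $2^D\ge m_0$ and $2^{D\delta'}\ge1/\varepsilon$. Then $M\ge m_0$ and $M^{\delta'}\ge n\alpha/\varepsilon$. Moreover, $M^{1-\varepsilon'}\ge m^{(1+\varepsilon)(1-\varepsilon/2)}\ge m$. So \eqref{eq:transfer} applies with $s=n$ and $\beta=1/m$, and $\alpha M^{-\delta'}\le\varepsilon$.
\end{proof}

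\section{Instances in Which Every Scenario Is Relevant}\label{sec:construction}

In this section we prove Theorem~\ref{thm:construction}. The feasible set contains about $m$ special solutions, which are the words of an algebraic code. Every scenario has two parts. The first is cheap for all codewords, and the first parts together rule out all solutions that do not resemble a codeword. The second is expensive near a few codewords that belong to the scenario, and is almost zero on all other codewords. Removing a scenario therefore makes its codewords cheap.

\subsection{The Feasible Set}

Fix an integer $\kappa\ge1$ such that
\[
a:=\binom{\kappa+2}{2}\quad\text{and}\quad b:=\binom{\kappa+3}{3}\quad\text{satisfy}\quad\frac{a+3}{b}\le\frac\varepsilon2 .
\]
This is possible because $a/b=3/(\kappa+3)$. Set $\delta:=1/(b(2\kappa+3))$, which is less than $\varepsilon$. By Bertrand's postulate there is a prime $p$ with $m^{1/b}\le p\le2m^{1/b}$. Throughout, $m$ is large in terms of $\varepsilon$. In particular, $p\ge b>\kappa$.

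The linear subspaces of $\mathbb F_p^4$ of dimension one, two and three are called \textit{points}, \textit{lines} and \textit{planes}. There are $N=(p+1)(p^2+1)$ planes. Each line lies in $p+1$ planes and each point lies in $p^2+p+1<N/p$ planes. Two distinct planes intersect in a line, and every plane shares a point with every line. A \textit{form} on a subspace is a homogeneous polynomial of degree $\kappa$ on it, possibly zero. There are $p^a$ forms on a plane. There are $p^b$ forms on $\mathbb F_p^4$, which we call \textit{global}. A nonzero form on a line vanishes on at most $\kappa$ points.

The set $X$ has one group for each plane $H$, and the items of this group are the forms on $H$. A solution $x$ thus selects a form $x_H$ on every plane. The number of items is
\begin{equation}\label{eq:size}
n=Np^a\le2p^{a+3}\le2^{a+4}m^{\varepsilon/2}\le m^\varepsilon/2 .
\end{equation}
Each global form $F$ defines the \textit{codeword} $x^F\in X$ by $x^F_H=F|_H$. Let $\ell_H$ be a linear function with kernel $H$. If $F|_H=F'|_H$, then $\ell_H$ divides $F-F'$. Hence
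\begin{equation}\label{eq:distance}
\text{two distinct global forms agree on at most $\kappa$ planes.}
\end{equation}

Given $x\in X$, two planes $H,H'$ are \textit{consistent} if $x_H$ and $x_{H'}$ have the same restriction to $H\cap H'$. Let $\gamma(x)$ be the fraction of pairs of distinct planes that are consistent. The next lemma is a weak form of the test in \cite{razsafra}, from which the middle step of its proof is taken.

\begin{lemma}\label{lem:test}
Let $\gamma(x)\ge\eta>0$ and $\eta^{\kappa+1}\ge2\kappa/p$. Then there is a global form $F$ with $x_H=F|_H$ for at least $\eta^{\kappa+1}N/2$ planes $H$.
\end{lemma}
\begin{proof}
Draw planes $H_0,\ldots,H_\kappa,H$ independently and uniformly. Every plane is consistent with itself, so two independent planes are consistent with probability at least $\eta$. Conditioning on $H$ and using Jensen's inequality, $H$ is consistent with all of $H_0,\ldots,H_\kappa$ with probability at least $\eta^{\kappa+1}$. Call the $\kappa+2$ planes \textit{generic} if they are distinct and no three of them contain a common line. This fails with probability at most
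\[
\left(\binom{\kappa+2}{2}+\binom{\kappa+2}{3}\right)\frac{p+1}{N}=\frac{b}{p^2+1}\le\frac1p\le\frac{\eta^{\kappa+1}}2 .
\]
We can therefore fix $H_0,\ldots,H_\kappa$ and a set $S$ of at least $\eta^{\kappa+1}N/2\ge\kappa N/p$ planes such that each $H\in S$ is consistent with $H_0,\ldots,H_\kappa$ and forms a generic family with them.

The planes $H_0,\ldots,H_\kappa$ are pairwise consistent. Otherwise some $x_{H_i}$ and $x_{H_j}$ agree on at most $\kappa$ points of the line $L=H_i\cap H_j$. Each $H\in S$ contains a point of $L$, and on this point $x_{H_i}=x_H=x_{H_j}$. This gives $|S|\le\kappa(p^2+p+1)<\kappa N/p$, a contradiction.

It remains to interpolate. Start with $F=0$. For $j=0,\ldots,\kappa$ suppose that $F|_{H_i}=x_{H_i}$ for all $i<j$. The form $x_{H_j}-F|_{H_j}$ restricts to zero on the $j$ distinct lines $H_i\cap H_j$ with $i<j$. It is therefore divisible by the restriction of $\ell_{H_0}\cdots\ell_{H_{j-1}}$ to $H_j$. Extend the quotient to a homogeneous polynomial $P$ of degree $\kappa-j$ on $\mathbb F_p^4$, and replace $F$ by $F+\ell_{H_0}\cdots\ell_{H_{j-1}}P$. Now $F|_{H_i}=x_{H_i}$ for all $i\le j$.

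For the final $F$ and any $H\in S$, the form $x_H-F|_H$ restricts to zero on the $\kappa+1$ distinct lines $H\cap H_i$. Since its degree is $\kappa$, it is zero.
\end{proof}

\subsection{Scenario Design}

Scenario $i\in[m]$ is $f_i:=g_i+w_i$, where the two parts are defined as follows.

\paragraph{Part 1: A Random Copy of $f$}
Draw a line $L$ uniformly, and then a uniformly random sequence of distinct planes $H_1,\ldots,H_s$ that contain $L$. This is possible because $s\le m^\delta\le p$. For every form $u$ on $L$ draw an independent sample $y(u)=(y_1(u),\ldots,y_s(u))$ from $\mu$. Define
\[
g(x):=f\Big(y_1\big(x_{H_1}|_L\big),\ \ldots,\ y_s\big(x_{H_s}|_L\big)\Big).
\]
The $l$th argument depends only on the item chosen in group $H_l$, so $g$ is a copy of $f$. For a codeword all $s$ restrictions equal $F|_L$, and the arguments of $f$ come from one sample. Hence, for every outcome,
\begin{equation}\label{eq:complete}
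g(x^F)\le t\qquad\text{for all global forms }F.
\end{equation}

Now let $\eta:=m^{-2\delta}$ and fix $x\in X$ with $\gamma(x)<\eta$. Every pair of distinct planes contains exactly one common line, and all lines lie in equally many planes. So $(H_l,H_{l'})$ is a uniformly random pair of distinct planes whenever $l\ne l'$. With probability at least $1-\binom s2\eta\ge1/2$, the $s$ restrictions $x_{H_l}|_L$ are pairwise different. In that case the arguments of $f$ come from $s$ independent samples, and their joint distribution is $\mu^\times$. It follows that
\[
\Pr[g(x)\ge T]\ge\tfrac12m^{-1+\varepsilon}.
\]
Draw $g_1,\ldots,g_m$ independently in this way. The probability that $g_i(x)<T$ for all $i$ is at most $\exp(-m^\varepsilon/2)$. By \eqref{eq:size} we have $|X|\le2^n<\exp(m^\varepsilon/2)$. We can thus fix an outcome with
\begin{equation}\label{eq:sound}
\max_{i\in[m]}g_i(x)\ge T\qquad\text{for all }x\in X\text{ with }\gamma(x)<\eta .
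\end{equation}

\paragraph{Part 2: A Small Linear Penalty}
Since $m\le p^b\le2^bm$, the global forms can be partitioned into nonempty sets $Z_1,\ldots,Z_m$ of size at most $2^b$. Define
\[
w_i(x):=\omega\cdot\big|\{H: x_H=F|_H\text{ for some }F\in Z_i\}\big|,\qquad\omega:=\frac{m^{-\delta}T}{2^b\kappa}.
\]
This is a linear function with coefficients in $\{0,\omega\}$.

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
The number of items and the shape of the scenarios are as claimed. To show $\OPT\ge T$, let $x\in X$. If $\gamma(x)<\eta$, then \eqref{eq:sound} applies. Suppose that $\gamma(x)\ge\eta$. The choice of $\delta$ gives
\[
\eta^{\kappa+1}=m^{\delta-1/b}\ge m^\delta/p\ge2\kappa/p
\]
for large $m$. By Lemma~\ref{lem:test}, $x$ agrees with some global form $F$ on at least $m^\delta N/(2p)\ge m^\delta p^2/2$ planes. For the index $i$ with $F\in Z_i$ and large $m$ we obtain
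\[
f_i(x)\ge w_i(x)\ge\frac{p^2}{2^{b+1}\kappa}\,T\ge T .
\]

For each $j\in[m]$ let $x^j$ be the codeword of some form in $Z_j$. If $i\ne j$, then \eqref{eq:distance} gives $w_i(x^j)\le\omega2^b\kappa=m^{-\delta}T$. Also, $w_j(x^j)=\omega N\le m^\varepsilon T$. With \eqref{eq:complete} this yields
\begin{equation}\label{eq:private}
f_i(x^j)\le t+m^{-\delta}T\quad\text{for }i\neq j,\qquad\qquad f_j(x^j)\le t+m^\varepsilon T .
\end{equation}
A set $\I$ of at most $m-1$ scenarios omits some $j$, and $x^j$ shows that $V(\I)\le t+m^{-\delta}T$.
\end{proof}

\subsection{Consequences for Solution Methods}

\paragraph{Scenario Generation}
On these instances the master problem must contain all $m$ scenarios before its value exceeds $t+m^{-\delta}T$. This holds for every choice of starting scenarios and every rule for adding new ones.

\paragraph{Aggregated Scenarios}
Convex combinations of scenarios also give valid lower bounds and are used in \cite{chassein,khosravi,fairbrother}. They help little. By \eqref{eq:private}, a convex combination $\sum_i\lambda_if_i$ has value at most $t+2m^{-\delta}T$ at $x^j$ unless $\lambda_j>m^{-\varepsilon-\delta}$. This exception occurs for fewer than $m^{2\varepsilon}$ indices $j$. Hence any $m^{1-2\varepsilon}$ aggregated scenarios give a bound of at most $t+2m^{-\delta}T$.

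\paragraph{Other Summaries}
Let two parties hold sets $A,B\subseteq[m]$. Each owns the scenario $f_i$ for the indices in its set, and $g_i$ for the other indices. The optimum over all $2m$ scenarios is at least $T$ if $A\cup B=[m]$, and at most $t+m^{-\delta}T$ otherwise. Telling these cases apart means deciding whether the complements of $A$ and $B$ are disjoint, which requires $\Omega(m)$ bits of communication even with randomization \cite{ks}. So one party's scenarios cannot be replaced by any encoding with $o(m)$ bits.

\section{Applications}\label{sec:applications}

The proofs of the two theorems in this section are given in the appendix.

\subsection{Results for Linear Costs}

For $t>0$ and $m\ge2$ let $\psi(t,m)$ be the unique $T>t$ with
\[
\Lambda_t(T):=T\ln(T/t)-T+t=\ln m ,
\]
and let $\psi(0,m):=0$. The function $\Lambda_t$ is the large deviation rate of the Poisson distribution with mean $t$, and $\psi$ is increasing in $t$. As $m\to\infty$,
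\[
\psi(1,m)=(1+o(1))\frac{\ln m}{\ln\ln m},\qquad\psi(t,m)=t+(1+o(1))\sqrt{2t\ln m}\quad\text{if }t/\ln m\to\infty .
\]

\begin{theorem}\label{thm:linear}
Consider one-stage problems with $m\ge2$ nonnegative cost vectors.
\begin{enumerate}[(i)]
\item Let $X$ be the set of bases of a matroid on $n$ elements. There is a set $\I$ of at most $n$ scenarios with $\OPT\le\psi(1,m)\,V(\I)$. If all costs lie in $[0,1]$, then also $\OPT\le\psi(V(\I),m)$. For rational costs, $\I$ can be computed in polynomial time.
\item For all $\varepsilon\in(0,1)$ and $C>1$ there are $\delta>0$ and $n_0$ with the following property. For all integers $n_0\le n<m\le n^C$ and $1\le t\le n^\delta$ there is a multiple-choice instance with at most $n$ items, $m$ scenarios and costs in $[0,1]$ such that
\[
\LB_{m-1}\le t\qquad\text{and}\qquad\OPT\ge t+(1-\varepsilon)\big(\psi(t,m)-t\big).
\]
\end{enumerate}
\end{theorem}

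Multiple-choice sets are the sets of bases of partition matroids. Fewer than $n$ scenarios guarantee nothing: if one of $n$ items is chosen and the nonzero scenarios are the $n$ unit vectors, then $\LB_{n-1}=0$ and $\OPT=1$. For matroids and $n<m\le n^C$, the worst case of the RSRP is thus known for every $k$:
\[
\sup\frac{\OPT}{\LB_k}=\begin{cases}\infty&\text{if }k<n,\\[1mm](1+o(1))\dfrac{\ln m}{\ln\ln m}&\text{if }n\le k<m,\\[2mm]1&\text{if }k=m.\end{cases}
\]
Part (ii) carries over to network problems when each group is represented by a bundle of parallel edges. A chain of bundles gives a spanning tree or shortest path instance, a cycle gives a traveling salesperson instance, and disjoint bundles give an assignment instance. For spanning trees it is matched by part (i).

\subsection{Results for a Two-stage Location Problem}

Fix $\rho>1$ and $\Delta\ge1$. In the first stage, one site is opened in each group. A scenario then reveals an operating cost in $[0,1]$ for each site, and a service cost in $[1,\rho]$ for each site and each of $q$ clients. In the second stage, we pay the operating costs of the open sites and serve each client from its cheapest open site. We assume that in every scenario each site has a service cost below $\rho$ for at most $\Delta$ clients.

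\begin{theorem}\label{thm:location}
For all $\varepsilon\in(0,1)$ and $C>1$ there are $\delta>0$, $K$ and $n_0$ such that the following holds whenever $n_0\le n\le k<m\le n^C$ and $K\ln m\le q\le n^\delta$. The supremum of $\OPT/\LB_k$ over all location instances with at most $n$ sites, $q$ clients and $m$ scenarios is within $\varepsilon$ of $1+(\rho-1)/e$.
\end{theorem}

\section{Two-stage Problems with Monotone Recourse}\label{sec:monotone}

We say that a two-stage problem \eqref{eq:twostage} has \textit{monotone recourse} if $c\ge0$, the set $X$ is closed under componentwise maxima, and every $Q_i$ is nonnegative and nonincreasing. In the test problems of \cite{gk}, edges are bought first and a path or tour within the bought edges is chosen later. These problems are of this type.

Theorem~\ref{thm:main} does not apply, since all scenarios share the same first-stage costs. Indeed, solutions of different master problems can now be merged. Algorithm~\ref{alg:sampling} does this. Its sampling scheme goes back to Clarkson \cite{clarkson} and has been used for set cover and hitting set problems in \cite{demaine,fomin}.

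\begin{algorithm}[htbp]\caption{(Sample and Merge)}\label{alg:sampling}
\begin{algorithmic}
\State {\bfseries Input:} instance with monotone recourse, $k\in\mathbb N$
\State {\bfseries Output:} solution $\bar x\in X$ and a lower bound
\State set $W=[m]$ and $j=0$
\While{$W\neq\emptyset$}
\State set $j=j+1$
\State if $|W|\le k$, set $\I_j=W$; otherwise let $\I_j$ consist of $k$ independent uniform samples from $W$
\State compute an optimal solution $x^j$ of the master problem for $\I_j$
\State delete from $W$ every $i$ with $f_i(x^j)\le V(\I_j)$
\EndWhile
\State \textbf{Return:} the componentwise maximum $\bar x$ of all $x^j$, and $\max_jV(\I_j)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sampling}
Let $r\ge1$ be an integer and let $k\ge m^{1/r}(n+\ln(2r))^{1-1/r}$. With probability at least $1/2$, Algorithm~\ref{alg:sampling} solves at most $r$ master problems and returns $\bar x$ with $\max_if_i(\bar x)\le r\max_jV(\I_j)$. In particular, $\OPT\le r\,\LB_k$.
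\end{theorem}
\begin{proof}
We may assume $k<m$. Then $r\ge2$ and $\lambda:=(n+\ln(2r))/k<1$. Consider a round with $|W|>k$. For fixed $x$, the sample misses the $\lceil\lambda|W|\rceil$ scenarios of $W$ that are most expensive for $x$ with probability at most $e^{-\lambda k}=e^{-n}/(2r)$. With probability at least $1-1/(2r)$ this happens for no $x\in X$, and then fewer than $\lambda|W|$ scenarios survive the round. So with probability at least $1/2$, at most $m\lambda^{r-1}\le k$ scenarios are left after $r-1$ rounds, and round $r$ deletes them all.

If scenario $i$ is deleted in round $j$, monotonicity gives
\[
f_i(\bar x)\le\sum_lc^\top x^l+Q_i(x^j)\le V(\I_j)+\sum_{l\neq j}c^\top x^l\le\sum_lV(\I_l).\qedhere
\]
\end{proof}

Thus $O(\sqrt{nm})$ scenarios give the ratio $2$, and $O(n+\log\log m)$ scenarios give the ratio $\lceil\ln m\rceil$, however hard the second-stage problem is. The proof shows that only the first-stage costs are multiplied. The exponent $1/r$ cannot be lowered before the ratio reaches the next integer, as the following theorem shows. It is proved in the appendix.

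\begin{theorem}\label{thm:staircase}
For every integer $r\ge1$ and every $\varepsilon\in(0,1)$ there are $\theta>0$ and instances with arbitrarily large $m$ and $n\le m^\varepsilon$ such that $\OPT\ge(r+1-\varepsilon)\LB_k$ for all $k\le\theta m^{1/r}$. They can be chosen as two-stage shortest path problems on layered graphs, or as two-stage traveling salesperson problems on complete graphs.
\end{theorem}

Up to a factor $O(n)$, a fixed ratio $\alpha\ge1$ therefore takes $m^{1/\lfloor\alpha\rfloor}$ scenarios in the worst case. Any ratio below $2$ takes a constant fraction of them.

Column-and-constraint generation does not attain this trade-off. Consider the \textit{pick-one problem}, in which a nonempty set of items is bought at unit cost and the second stage pays for the cheapest bought item. Fix $1\le h<n$. For each set $B$ of $h$ items, let one scenario have cost $2n$ on $B$ and $0$ elsewhere. For each item, let one scenario have cost $0$ on this item and $n$ elsewhere. Then $\OPT=n$. If the master problem contains only scenarios of the first kind and misses the one for $B$, buying $B$ shows that its value is at most $h$. Its optimal solution then has at most $h$ items, so the worst scenario is again of the first kind. Started without scenarios, the method generates $\binom nh=m-n$ of them before its bound exceeds $h$.

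\section{Conclusions}

The Relevant Scenario Recognition Problem rests on the idea that a well-chosen part of the uncertainty set gives almost the full robust value. We showed how far this idea can be guaranteed. For multiple-choice problems, and for matroids with linear costs, a convex relaxation identifies $n$ scenarios whose worst-case quality is essentially that of the best $m-1$. Any substantial advantage of a predictor over this choice must therefore come from structure in the data. For two-stage problems with monotone recourse, additional scenarios do improve the guarantee, and a few rounds of uniform sampling attain the best possible exponent of $m$.

Our lower bounds are asymptotic worst-case statements. They do not conflict with the good results that few scenarios give on random instances in \cite{gk,lin}. The construction uses large groups, and it would be interesting to know whether the law persists for groups of bounded size. It is also open whether it extends to exponentially many scenarios.

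\newpage
\appendix

\section*{Appendix}

\paragraph*{Proof of Theorem \ref{thm:linear}}\ \\
(i) We use the following result of \cite{cvz}. For every point $z$ of a matroid base polytope there is a random base $x$ with mean $z$ such that $\Pr[c^\top x\ge T]\le\exp(-\Lambda_t(T))$ for all $c\in[0,1]^n$ and all $T\ge t>0$ with $c^\top z\le t$.

Take $\I$ and $t^*$ from Theorem~\ref{thm:selection}. The set $K_i(t)$ is contained in
\[
P_i(t):=\left\{z\in\conv X:\ (c^i)^\top z\le t,\ z_v=0\text{ for all }v\text{ with }c^i_v>t\right\},
\]
so there is a point $z\in\bigcap_iP_i(t^*)$. The random base with mean $z$ lies in the support of $z$, where all costs are at most $t^*$. If $t^*=0$, this gives $\OPT=0$. Otherwise let $u>0$ be any upper bound for the costs on this support. For $T>\psi(t^*/u,m)$, each scenario has cost at least $uT$ with probability less than $1/m$. Hence $\OPT\le u\,\psi(t^*/u,m)$. The choices $u=t^*$ and $u=1$ give the two bounds, since $t^*\le V(\I)$.

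For the algorithm, scale the costs to integers and run the procedure after Theorem~\ref{thm:selection} with $P_i$ in place of $K_i$. Separation over $P_i(t)$ takes polynomial time, given an independence oracle. We obtain the smallest integer $t$ for which all $P_i(t)$ have a common point, and a set $\I$ of at most $n$ scenarios for which the sets $P_i(t-1)$ have none. As $K_i\subseteq P_i$, we get $V(\I)\ge t$. After undoing the scaling, the rounding argument applies with $t$ in place of $t^*$.

(ii) Let $\delta'$ be the constant of Theorem~\ref{thm:construction} for $\varepsilon':=\min\{\varepsilon/4,1/C\}$, and set $\delta=\delta'/4$. All estimates below hold for large $n$. Let $s=\lfloor m^{\delta'}\rfloor$, let each of the $s$ groups be $\{0,1\}$, and let $f(y)=\sum_ly_l$. Let $\mu$ be uniform on the vectors with exactly $t$ ones. Then $f=t$ on $\supp\mu$, and under $\mu^\times$ the value of $f$ is binomial with parameters $s$ and $t/s$.

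Set $h=\psi(t,m)-t$ and $T=\lfloor t+(1-\varepsilon/2)h\rfloor\ge t$. From
\[
\ln m=\Lambda_t(t+h)=\int_0^h\ln(1+v/t)\,dv\le h^2/2
\]
we get $h\ge\sqrt{2\ln m}$. Since $\Lambda_t(v)\ge v$ for $v\ge e^2t$, we also have $T\le\psi(t,m)\le e^2t+\ln m\le m^{\delta'/3}$. Convexity of $\Lambda_t$ and $\Lambda_t(t)=0$ give $\Lambda_t(T)\le(1-\varepsilon/2)\ln m$. Using $(1-t/s)^s\ge(1-t^2/s)e^{-t}$ and $T!\le e\sqrt T(T/e)^T$, we obtain
\[
\Pr_{\mu^\times}[f=T]\ \ge\ \Big(1-\frac{T^2}{s}\Big)\frac{t^T}{T!}\Big(1-\frac ts\Big)^s\ \ge\ \frac{e^{-t}t^T}{2\,T!}\ \ge\ \frac{e^{-\Lambda_t(T)}}{2e\sqrt T}\ \ge\ m^{-1+\varepsilon'}.
\]

Theorem~\ref{thm:construction} now gives an instance with at most $m^{\varepsilon'}\le n$ items. Copies of $f$ are linear with coefficients in $\{0,1\}$, so all costs lie in $[0,1+\tau]$, where $\tau:=m^{-\delta'}T\le1/T$. Divide all costs by $1+\tau$. Then $\LB_{m-1}\le(t+\tau)/(1+\tau)\le t$ and
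\[
\OPT\ge\frac{T}{1+\tau}\ge T-1\ge t+(1-\varepsilon/2)h-2\ge t+(1-\varepsilon)h .
\]
\qed

\paragraph*{Proof of Theorem \ref{thm:location}}\ \\
For the upper bound, take $t=t^*$, $z$, $\mu_i$ and $\nu$ as in the proof of Theorem~\ref{thm:selection}. Every client costs at least one, so $t\ge q$. Fix a scenario $i$ with service costs $d_{jv}$, and write
\[
f_i(x)=w(x)+\rho q-\sigma(x),\qquad\sigma(x):=\sum_{j=1}^q\ \max_{v\text{ open in }x}(\rho-d_{jv}),
\]
where $w$ is the total operating cost. A set $S$ of sites contains an open site with probability at most $\min\{1,z(S)\}$ under $\mu_i$. Under $\nu$ the probability is at least $1-e^{-z(S)}\ge(1-1/e)\min\{1,z(S)\}$. Apply this to the sets $\{v:\rho-d_{jv}\ge\tau\}$, integrate over $\tau>0$ and sum over $j$. This gives $\E_\nu\sigma\ge(1-1/e)\E_{\mu_i}\sigma$. Since $w$ is linear and $\sigma\le(\rho-1)q$, we have
\[
\E_\nu f_i\le t+(\rho-1)q/e\le\big(1+(\rho-1)/e\big)t .
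\]

Let $\lambda=\varepsilon t/2$. Under $\nu$, $w$ is a sum of independent variables in $[0,1]$ with total mean at most $t$. The Chernoff bound gives $\Pr_\nu[w\ge\E_\nu w+\lambda]\le\exp(-\lambda^2/(2t+\lambda))$. For $\sigma$ we use the following inequality from \cite{blm}. Let $\sigma\ge0$ be a function of independent variables, and let $\sigma_l$ not depend on the $l$th variable. If $0\le\sigma-\sigma_l\le B$ for all $l$ and $\sum_l(\sigma-\sigma_l)\le\sigma$, then
\[
\Pr[\sigma\le\E\sigma-\lambda]\le\exp\big(-\lambda^2/(2B\,\E\sigma)\big).
\]
Let $\sigma_l$ be the value of $\sigma$ without the site of group $l$, where an empty maximum is zero. The conditions hold with $B=\rho\Delta$, because each site affects at most $\Delta$ clients and each client is affected by at most one such removal. Also, $\E_\nu\sigma\le\rho t$. As $t\ge K\ln m$, both failure probabilities are below $1/(2m)$ for a large constant $K$. A union bound over the scenarios gives $\OPT\le(1+(\rho-1)/e+\varepsilon)t$, and $t\le\LB_k$.

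For the lower bound, let $\delta'$ be the constant of Theorem~\ref{thm:construction} for $\varepsilon':=1/C$, and set $\delta=\delta'/2$. Give each client its own $s_0$ groups, where $s_0$ is a large constant. Each group has a \textit{near} site, with service cost $1$ for this client and $\rho$ for all others, and a \textit{far} site, with service cost $\rho$ for all clients. Operating costs are zero. Let $f$ be the resulting cost function, which has $s_0q\le m^{\delta'}$ groups for large $n$.

Let $\mu$ open exactly one near site for each client, chosen uniformly. Then $f=q$ on $\supp\mu$. Under $\mu^\times$, each client independently has no open near site with probability $(1-1/s_0)^{s_0}$. If $s_0$ and $q$ are large, Chebyshev's inequality shows that
\[
f\ge T:=\big(1+(\rho-1)/e-\varepsilon/2\big)q
\]
with probability at least $1/2\ge m^{-1+\varepsilon'}$. Apply Theorem~\ref{thm:construction}. A copy of $f$ is a valid service cost function: a site $v$ in the $l$th selected group gets the costs of $\varphi_l(v)$, and all other sites are far. The linear parts have coefficients at most $m^{-\delta'}T\le1$ and serve as operating costs. The instance has at most $m^{1/C}\le n$ sites, and for large $n$
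\[
\frac{\OPT}{\LB_k}\ge\frac{T}{q+m^{-\delta'}T}\ge1+\frac{\rho-1}{e}-\varepsilon .
\]
\qed

\paragraph*{Proof of Theorem \ref{thm:staircase}}\ \\
Fix integers $h>2/\varepsilon$ and $s\ge(r+1)h/\varepsilon$, and let $q>r$ be large. We first build a pick-one problem whose items are the pairs $(j,v)\in[s]\times[q]$, arranged in $s$ rows. A scenario is given by a set $J$ of $h$ rows and a set $B_j\subseteq[q]$ of size $r$ for each $j\in J$. In this scenario, item $(j,v)$ has second-stage cost $0$ if $j\in J$ and $v\notin B_j$, and cost $(r+1)s$ otherwise. The number of scenarios is
\[
m=\binom sh\binom qr^h=\Theta(q^{rh}).
\]

Suppose that a solution buys at most $r$ items in each of $h$ rows. Take these rows as $J$, and let $B_j$ contain the items bought in row $j$. In this scenario the second stage costs $(r+1)s$. Every other solution buys at least $(r+1)(s-h)$ items. Hence
\[
\OPT\ge(r+1)(s-h)\ge(r+1-\varepsilon)s .
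\]

Now buy one item in each row, uniformly and independently. A fixed scenario has positive second-stage cost with probability $(r/q)^h$. So $\LB_k\le s$ whenever $k<(q/r)^h$, and $(q/r)^h=\Theta(m^{1/r})$.

It remains to represent the instance on a graph. For the shortest path problem use one layer with a node for each item. The edge from the source to this node has the first- and second-stage costs of the item, and the edges to the sink are free. For the traveling salesperson problem take the complete graph on the items and two further nodes $u_0,u_1$. The edge between $u_0$ and an item has the costs of the item, and all other edges are free. Every tour uses an edge between $u_0$ and an item. Conversely, each such edge can be completed to a tour by free edges, returning to $u_0$ from $u_1$. In both cases all values $V(\I)$ are unchanged. The number of edges is $n=O(q^2)$, which is at most $m^\varepsilon$ for large $q$ because $h>2/\varepsilon$.
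\qed

\end{document}
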